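\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\centerline{\large\bf Limits of Adaptation in the Functional Partial Linear Model}
\vspace{.55cm}

\begin{quotation}
\noindent {\it Abstract:}
Fitting a functional partial linear model requires two tuning parameters, one for the slope function and one for the nonparametric component. We show that in general no data-driven rule chooses both optimally, and we determine exactly what can be achieved instead. For an arbitrary small ball function, we give a necessary and sufficient condition for one estimator of the slope to attain prescribed rates on several smoothness classes at once. When small ball probabilities are exponential, every estimator has a suboptimal exponent at almost every pair of smoothness indices. When they are polynomial, adaptation is possible locally, but globally it costs a power of the sample size. We also find the optimal size of honest confidence balls for the slope.
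\end{quotation}

\section{Introduction}
Partial linear models go back to \cite{engle86}, and several versions with functional covariates are now in use \cite{perez06,shin09,lian09}. In the version of Lian \cite{lian09} both covariates are curves:
\begin{equation}\label{model}
Y=\langle b,X\rangle+g(T)+\epsilon .
\end{equation}
Lian's estimator removes the effect of $T$ by kernel smoothing with bandwidth $h$ and then regresses on $m$ principal components. That paper bounds the convergence rate and conjectures that the optimal rate of the functional linear model \cite{hall07} is out of reach. It leaves open how to select $m$ and $h$ automatically and how to construct confidence sets.

Existing theory suggests that the selection problem should have a routine solution. Without $g$, the slope can be estimated adaptively at no cost in rate \cite{comte12}. Without $b$, adaptive bandwidth selectors are available \cite{chagny16}. For a scalar linear coefficient and Euclidean $T$ with a smooth density, unknown smoothness of the nuisance functions costs only a logarithmic factor \cite{mukherjee16}. Optimal prediction rates for a model with a functional linear part and a nonparametric part are given in \cite{guo21}.

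In this paper we show that the selection problem for (\ref{model}) has in general no rate-optimal solution, by cross-validation or by any other method. A high-frequency association between $X$ and $Y$ has two explanations. Either the slope is rough, or the slope is smooth and the association comes from fine oscillations shared by $g(T)$ and $E(X|T)$. Under either explanation $b$ can be estimated well, but the data may not reveal which one is true. Our main theorem measures this obstruction exactly and shows that there is no other. Three rates, given by a single formula, govern estimation, adaptation and confidence balls respectively.

A polynomial price for adaptation over non-nested classes was found by Cai and Low \cite{cai05} for linear functionals in white noise, and Hadiji \cite{hadiji19} described all attainable rate functions in a bandit problem. Here the target is a whole function under $L^2$ loss, for which adaptation is usually free. We borrow several tools. Differencing in partial linear models appears in \cite{yatchew97}, and the gain from using only unusually close pairs in \cite{robins08,shen20}; see also \cite{aronow26}. Our lower bounds build on the sign mixtures of \cite{robins09}. We also use linear aggregation \cite{nemirovski00}, Lepski's method \cite{lepski90}, and the approach to confidence balls through loss estimation \cite{robins06}.

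Section \ref{sec:method} contains the estimators and the general results. Section \ref{sec:ex} works out their consequences for exponential and polynomial small ball probabilities, and Section \ref{sec:conc} discusses what remains open. All proofs are in the Appendix.

\section{Adaptation in functional partial linear models}\label{sec:method}
We observe $n$ i.i.d.\ copies $(X_i,T_i,Y_i)$ from (\ref{model}), with $X,T,b$ in $H=L^2([0,1])$. Put $\nu(t)=E(X|T=t)$ and $U=X-\nu(T)$. The operator $S=E(U\otimes U)=\sum_j\lambda_j\phi_j\otimes\phi_j$ is assumed positive definite, and $b_j=\langle b,\phi_j\rangle$.

Fix $\alpha>1$, a constant $L\ge 2^{\alpha+2}+16(\sum_j j^{-\alpha})^2$, and a continuous increasing bijection $\varphi$ of $[0,1]$. The unknown smoothness $\theta=(\beta,\gamma)$ ranges over
\[\Theta=(1+\alpha/2,\infty)\times(0,1],\]
ordered coordinatewise. The range of $\beta$ is that of \cite{hall07}. We always write $a=2\beta-1$, so that $a>\alpha+1$, and $\theta'=(\beta',\gamma')$. The class $\cP(\theta)$ consists of the laws satisfying the following assumptions.
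\begin{enumerate}
\item[(A)] $EX=0$, $E(\epsilon|X,T)=0$, $E(\epsilon^2|X,T)\le L$, $E(\|U\|^4|T)\le L$ and $E(U\otimes U|T)=S$.
\item[(B)] $\lambda_j\le Lj^{-\alpha}$, $\lambda_j-\lambda_{j+1}\ge L^{-1}j^{-\alpha-1}$ and $|b_j|\le Lj^{-\beta}$.
\item[(C)] $P(\|T-t\|<h)\ge\varphi(h)/L$ for $0<h\le1$ and all $t$ in the support of $T$.
\item[(D)] For support points with $\|t-t'\|\le1$, we have $|g(t)-g(t')|\le L$ and
\[\big(|g(t)-g(t')|+\|\nu(t)-\nu(t')\|\big)\,\|\nu(t)-\nu(t')\|\le L\|t-t'\|^{2\gamma}.\]
\end{enumerate}
Clearly $\cP(\theta')\subset\cP(\theta)$ when $\theta'\ge\theta$. In (D), $\gamma$ is an average smoothness as in \cite{robins08}: the condition holds, for $L$ large enough, if $g$ and $\nu$ are H\"older of orders $\gamma_1\le\gamma_2$ with $\gamma_1+\gamma_2=2\gamma$. Lian assumes $\gamma_1=\gamma_2$. Accordingly, we let $\cP^*(\theta)$ be the subclass in which $|g(t)-g(t')|+\|\nu(t)-\nu(t')\|\le\sqrt L\,\|t-t'\|^\gamma$.

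A sample contains at least of order
\[N_n(h)=\min\{n,\,n^2\varphi(h)\}\]
disjoint pairs whose values of $T$ are within $4h$ of each other. For $q\in[-\alpha,1]$ define
\[h_m=m^{-(a+2\alpha)/(4\gamma)},\qquad m_q(\theta)=\max\{m\in\mathbb N: m^{a+\alpha+q}\le N_n(h_m)\},\]
and $R_q(\theta)=m_q(\theta)^{-a}$. The dependence on $n$ is suppressed, and $m_q(\theta)\to\infty$. An equivalent description is
\begin{equation}\label{rate}
R_q(\theta)\asymp\inf_{m\ge1,\ 0<h\le1}\Big\{m^{1-2\beta}+m^{2\alpha}h^{4\gamma}+\frac{m^{\alpha+q}}{N_n(h)}\Big\}.
\end{equation}
The first two terms are the squared biases due to truncation and to the nonparametric component. The variance in a single direction is $m^\alpha/N_n(h)$. Thus $q=1$ corresponds to estimating $m$ coefficients, $q=1/2$ to estimating their sum of squares, and $q=0$ to estimating one linear combination of them.

We now construct an estimator $\hat b_{\theta,q}$, for $q\in[0,1]$, from a subsample of size $\lfloor n/4\rfloor$. Let $m=m_q(\theta)$. Looking only at the $T_i$, choose a maximal collection of disjoint pairs $(i,j)$ with $\|T_i-T_j\|\le4h_m$, and drop one pair if necessary so that $2N$ remain. For the $l$th pair put
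\[\tilde X_l=(X_i-X_j)/\sqrt2,\qquad \tilde Y_l=(Y_i-Y_j)/\sqrt2 .\]
Let $\hat S=\sum_j\hat\lambda_j\hat\phi_j\otimes\hat\phi_j$ and $\hat\Delta$ be the averages of $\tilde X_l\otimes\tilde X_l$ and $\tilde Y_l\tilde X_l$ over $l\le N$. Set $\hat A=\sum_{j\le m}\hat\lambda_j^{-1}\hat\phi_j\otimes\hat\phi_j$, omitting zero eigenvalues, and
\[\bar b=\hat A\hat\Delta,\qquad
\hat b_{\theta,q}=\bar b+\frac1N\sum_{l>N}\big(\tilde Y_l-\langle\bar b,\tilde X_l\rangle\big)\hat A\tilde X_l .\]
If $N=0$ the estimator is zero.

Before combining these estimators, we state the basic obstruction. It involves only the completely linear and the completely nonparametric submodels. Let $\cP_{\rm lin}(\beta)$ consist of the laws in $\cP(\beta,\gamma)$ with $g=0$ and $\nu=0$, and let $\cP_{\rm np}(\gamma)$ consist of those with $b=0$. The first class does not depend on $\gamma$, and the second does not depend on $\beta$.

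\begin{proposition}\label{prop}
For every $(\beta,\gamma)\in\Theta$ there is $c>0$ such that
\[\liminf_{n\to\infty}\ \inf_{\hat b}\ \sup_{P\in\cP_{\rm lin}(\beta)\cup\cP_{\rm np}(\gamma)}P\big(\|\hat b-b\|^2\ge cR_0(\beta,\gamma)\big)\ge 2/5 .\]
If the supremum is restricted to $\cP^*(\beta,\gamma)$, the same holds with $R_{-\alpha}$ in place of $R_0$.
\end{proposition}

Fix $\delta\in(0,1/4)$ and a finite set $\cK\subset\Theta$. We call positive sequences $\psi_n(\theta)$, $\theta\in\cK$, {\it simultaneously attainable} if there are an estimator $\hat b$ and a constant $M$ with
\[\limsup_{n\to\infty}\sup_{P\in\cP(\theta)}P\big(\|\hat b-b\|^2>M\psi_n(\theta)\big)\le\delta\qquad\mbox{for all }\theta\in\cK .\]

\begin{theorem}\label{main}
The rates $\psi_n$ are simultaneously attainable if and only if, for all $\theta,\theta'\in\cK$,
\begin{equation}\label{cond}
R_1(\theta)=O\big(\psi_n(\theta)\big)\qquad\mbox{and}\qquad R_0(\beta,\gamma')=O\big(\psi_n(\theta)+\psi_n(\theta')\big).
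\end{equation}
\end{theorem}

When $\cK$ is a single point, the theorem says that $R_1(\theta)$ is the minimax rate. The second condition in (\ref{cond}) is the cost of not knowing $\theta$. It combines the $\beta$ of one class with the $\gamma$ of another, although $(\beta,\gamma')$ need not belong to $\cK$.

The following estimator attains any rates satisfying (\ref{cond}). List $\cK$ as $\theta_1,\theta_2,\ldots$ in increasing order of $\psi_n$, and let $\underline\theta_k$ be the coordinatewise minimum of $\theta_1,\ldots,\theta_k$. From the first quarter of the sample compute the $\hat b_{\theta,1}$, $\theta\in\cK$, and let $\Pi$ be the orthogonal projection onto their span. From the second quarter compute $\hat b_{\underline\theta_k,0}$, and put $\check b_k=\Pi\hat b_{\underline\theta_k,0}$. For a large constant $M_0$, take
\begin{equation}\label{est}
\hat b=\check b_{\hat k},\qquad \hat k=\min\{k:\|\check b_k-\check b_l\|^2\le4M_0\psi_n(\theta_l)\mbox{ for all }l\ge k\}.
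\end{equation}
The estimators with $q=0$ are too variable to be used alone, but they are accurate in the few directions in which the candidates disagree.

We turn to confidence sets. A ball with center $\hat b$ and radius $\hat r$ is {\it honest} over $\cP(\theta_0)$ if $\liminf_n\inf_{P\in\cP(\theta_0)}P(\|\hat b-b\|\le\hat r)\ge1-\delta$.

\begin{theorem}\label{conf}
Let $\theta_0\in\Theta$, let $\cK$ be a finite set of indices $\theta\ge\theta_0$, and put $\psi_n(\theta)=R_1(\theta)+R_{1/2}(\theta_0)$. There are a ball that is honest over $\cP(\theta_0)$ and a constant $M$ such that, for all $\theta\in\cK$,
\[\limsup_{n\to\infty}\sup_{P\in\cP(\theta)}P\big(\hat r^2>M\psi_n(\theta)\big)\le\delta .\]
Conversely, there is $c>0$ such that every ball that is honest over $\cP(\theta_0)$ satisfies $\liminf_n\sup_{P\in\cP(\theta)}P(\hat r^2\ge c\psi_n(\theta))\ge1/3$ for all $\theta\in\cK$.
\end{theorem}

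\begin{remark}
The procedures use $\alpha,L,\varphi,\delta$ and the target rates, but not the true index or the law of $T$. The lower bounds hold for one known law of $T$, which has compact support and satisfies $\varphi(h)\le P(\|T-t\|<h)\le2\varphi(h)$ on it. By Markov's inequality, an honest ball gives a band $\hat b\pm\hat r/\sqrt\varepsilon$ that covers $b$ outside a set of measure $\varepsilon$, which is the notion of band used in \cite{imaizumi19}.
\end{remark}

\section{Examples}\label{sec:ex}
Two types of small ball probability are standard in functional regression \cite{ferraty06}. In the {\it exponential case}, $\varphi(h)=\exp(1-h^{-\tau})$ with $\tau>0$, which allows $T$ to be truly infinite dimensional. Then $h_{m_q}^{-\tau}\sim2\log n$ for every $q$, so that $R_q\asymp\ell_n^{-\rho_q}$ with $\ell_n=\log n$ and
\[\rho_q(\theta)=\rho(\theta):=\frac{4\gamma}{\tau}\cdot\frac{a}{a+2\alpha}.\]
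In the {\it polynomial case}, $\varphi(h)=h^d$ with $d>0$. Then $R_q\asymp\ell_n^{-\rho_q}$ with $\ell_n=n$ and
\[\rho_q(\theta)=\min\Big\{\frac{a}{a+\alpha+q},\ \frac{2a}{a+\alpha+q+(a+2\alpha)d/(4\gamma)}\Big\}.\]

In both cases we can allow an arbitrary set $\cK\subset\Theta$. A function $s:\cK\to[0,\infty)$ is an {\it attainable exponent} if one estimator satisfies
\begin{equation}\label{expo}
\sup_{P\in\cP(\theta)}P\big(\|\hat b-b\|^2>\ell_n^{-s(\theta)+\varepsilon}\big)\to0\qquad\mbox{for all }\varepsilon>0
\end{equation}
at every $\theta\in\cK$.

\begin{theorem}\label{cont}
In either case, $s$ is attainable if and only if, for all $\theta,\theta'\in\cK$,
\begin{equation}\label{cond2}
s(\theta)\le\rho_1(\theta)\qquad\mbox{and}\qquad\min\{s(\theta),s(\theta')\}\le\rho_0(\beta,\gamma').
\end{equation}
\end{theorem}

\begin{corollary}\label{cor1}
In the exponential case the following statements hold, both for the classes $\cP$ and for the classes $\cP^*$.
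\begin{enumerate}
\item[(i)] The minimax exponent $\rho$ is attainable on $\cK$ if and only if $\cK$ is totally ordered. In particular, for any estimator, the set of $\theta$ at which (\ref{expo}) holds with $s=\rho$ has Lebesgue measure zero.
\item[(ii)] Let $\beta_0>1+\alpha/2$. On $\{\theta\in\Theta:\beta\ge\beta_0\}$, the exponent $c\rho$ is attainable if and only if $c\le(2\beta_0-1)/(2\beta_0-1+2\alpha)$.
\end{enumerate}
\end{corollary}

Thus one can adapt to $\beta$ when $\gamma$ is known, to $\gamma$ when $\beta$ is known, or along any increasing curve, but no further. Since $R_{1/2}\asymp R_1$ in this case, Theorem \ref{conf} shows that honest balls cannot adapt at all.

In the polynomial case, $\rho_1$ equals the exponent $(2\beta-1)/(\alpha+2\beta)$ of the functional linear model \cite{hall07} exactly on
\[\Theta_{\rm or}=\Big\{\theta\in\Theta:\ \gamma\ge\frac d4\cdot\frac{2\beta+2\alpha-1}{2\beta+\alpha}\Big\},\]
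which is nonempty if and only if $d<4$. For our classes, the loss of rate conjectured in \cite{lian09} therefore occurs precisely outside $\Theta_{\rm or}$.

\begin{corollary}\label{cor2}
In the polynomial case the following statements hold.
\begin{enumerate}
\item[(i)] Every $\theta$ has a neighborhood on which $\rho_1$ is attainable.
\item[(ii)] For every $\theta$ there is $\theta'$ with
\[\rho_0(\beta,\gamma')\le\rho_{-\alpha}(\beta,\gamma')<\min\{\rho_1(\theta),\rho_1(\theta')\}.\]
Hence every estimator loses a power of $n$ on $\cP(\theta)$ or on $\cP(\theta')$.
\item[(iii)] Let $d<4$. The exponent $(2\beta-1)/(\alpha+2\beta)$ is attainable on all of $\Theta_{\rm or}$ if and only if $\alpha\le2$.
\end{enumerate}
\end{corollary}

The critical value $\alpha=2$ is the eigenvalue decay of Brownian motion. Our last result shows that the failure of adaptation does not depend on a special design or on heteroscedastic errors.

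\begin{theorem}\label{gauss}
In the polynomial case, fix any law $\mu$ on $H$ such that $h^d/L\le\mu\{t':\|t'-t\|<h\}\le Lh^d$ for $h\le1$ and all $t$ in its support. Restrict each $\cP(\theta)$ to the laws under which $T\sim\mu$, the variables $T,U,\epsilon$ are independent, and $U$ and $\epsilon$ are Gaussian. Then Theorem \ref{cont} remains true. If the classes are further restricted to $\cP^*(\theta)$, every attainable exponent still satisfies $\min\{s(\theta),s(\theta')\}\le\rho_{-\alpha}(\beta,\gamma')$.
\end{theorem}

Together with Corollary \ref{cor2}(ii), this shows that adaptation fails by a power of $n$ under the original assumptions of \cite{lian09}. For a numerical illustration take $\alpha=2$, $d=3$, $\theta=(5/2,1)$ and $\theta'=(25,3/8)$. The minimax rates on the two classes are $n^{-4/7}$ and the faster $n^{-49/79}$, while the minimax rate on their union is only $n^{-4/11}$. Even with Gaussian errors and equal H\"older orders, the exponent on the union is at most $2/5$.

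\section{Conclusion}\label{sec:conc}
The two tuning parameters of a functional partial linear model cannot in general both be learned from the data. A selection rule has to decide in advance how far to trust a rough slope against a rough nonparametric component. Condition (\ref{cond}) lists every compromise that is possible, and (\ref{est}) realizes each of them.

The results have some limits. Our upper bounds assume that the conditional covariance of $X$ given $T$ is constant and that $\beta>1+\alpha/2$, neither of which is required in \cite{lian09}. For infinite index sets we determine exponents rather than exact rates. For the subclasses $\cP^*$ in the polynomial case, our necessary and sufficient conditions do not coincide. In the exponential case the lower bounds use errors that are conditionally centered but not independent of the covariates. We have not treated uniform confidence bands or inference for $g$.

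\section*{Appendix}
Constants $C,c>0$ do not depend on $n$ or $P$, and $O_p$ statements are uniform over the class under discussion. We first check (\ref{rate}). At $(m_q,h_{m_q})$ the expression in braces is at most $3R_q$. Conversely, put $k=m_q+1$. If $m\le k$, the first term is at least $k^{-a}$. If $m>k$, the second term is at least $k^{-a}$ when $h\ge h_k$, and the third is when $h<h_k$. By (\ref{rate}), $R_q(\theta)$ is increasing in $q$ and decreasing in $\theta$, up to constants.

\begin{lemma}\label{lem1}
Let $q\in[0,1]$ and $m=m_q(\theta)$. Let $\mathcal F$ be generated by the $T_i$ of the subsample and the first $N$ pairs. Put $B=E(\hat b_{\theta,q}|\mathcal F)-b$, and let $\Gamma$ be the covariance operator of $\hat b_{\theta,q}$ given $\mathcal F$. Then $\Gamma$ has rank at most $m$ and, over $\cP(\theta)$,
\[\|B\|^2=O_p\big(R_q(\theta)\big),\qquad\|\Gamma\|=O_p\big(m^{-q}R_q(\theta)\big).\]
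\end{lemma}
\textit{Proof.} Write $h=h_m$, so that $h^{2\gamma}=m^{-\alpha-a/2}$. Let $n'=\lfloor n/4\rfloor$, and take $n$ so large that $4h\le1$.

\textit{Step 1: the number of pairs.} A maximal set of support points at mutual distances at least $2h$ has $J\le L/\varphi(h)$ elements by (C). Its nearest-point cells have diameter at most $4h$. Let $F$ be $n'$ minus the number of occupied cells. Pairing within cells gives at least $F/2$ pairs, and a maximal collection has at least half as many pairs as any other. Hence $2N+1\ge F/4$. If $p_k$ are the cell probabilities, convexity gives
\[EF=\sum_{k\le J}\{n'p_k-1+(1-p_k)^{n'}\}\ge\sum_{i=0}^{n'-1}\{1-(1-1/J)^i\}\ge cN_n(h).\]
Deleting an observation lowers $F$ by one if it shares its cell, and otherwise leaves $F$ unchanged. At most $2F$ observations share a cell, so the Efron--Stein inequality gives ${\rm Var}\,F\le2EF$. Since $N_n(h)\ge m^{a+\alpha+q}\to\infty$, we get
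\[1/N=O_p(m^{-a-\alpha-q}).\]

From now on we condition on the $T_i$. The pairs are then independent. With tildes denoting differences divided by $\sqrt2$,
\[\tilde X_l=\tilde U_l+\tilde\nu_l,\qquad\tilde Y_l=\langle b,\tilde X_l\rangle+\tilde g_l+\tilde\epsilon_l .\]
Here $\tilde U_l$ is centered, with covariance $S$ and bounded fourth moment. Given $\tilde X_l$, the error $\tilde\epsilon_l$ is centered with variance at most $L$. By (D), $|\tilde g_l|\le C$ and $\|\tilde\nu_l\|^2+|\tilde g_l|\,\|\tilde\nu_l\|\le Ch^{2\gamma}$.

\textit{Step 2: truncation.} Let $\eta$ be the Hilbert--Schmidt norm of $\hat S-S$. Then $E\eta^2\le C(N^{-1}+h^{4\gamma})$, so $\eta=O_p(m^{-(a+\alpha)/2})=o_p(m^{-\alpha})$. Summing the gaps in (B) gives $\lambda_j\asymp j^{-\alpha}$. We may therefore work on the event $\eta\le\lambda_m/2$, on which $\|\hat A\|\le Cm^\alpha$.

Let $\hat Q=I-\hat A\hat S$, the projection onto the complement of $\hat\phi_1,\ldots,\hat\phi_m$. Let $k$ be the largest index with $\lambda_k\ge3\lambda_m$, so that $cm\le k\le m$. For $j\le k$ we have $\hat\lambda_{m+1}\le\lambda_j/2$. The identity
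\[\lambda_j\hat Q\phi_j=\hat S\hat Q\phi_j+\hat Q(S-\hat S)\phi_j\]
then yields $\|\hat Q\phi_j\|\le2\|(S-\hat S)\phi_j\|/\lambda_j$. Also $\sum_{j\le m}b_j^2/\lambda_j^2\le Cm^\alpha\sum_jj^{\alpha-2\beta}\le Cm^\alpha$. By the Cauchy--Schwarz inequality,
\[\|\hat Qb\|\le C\eta m^{\alpha/2}+\Big(\sum_{j>k}b_j^2\Big)^{1/2}=O_p(m^{-a/2}).\]

\textit{Step 3: the pilot estimator.} We have
\[\bar b-b=-\hat Qb+\frac1N\sum_{l\le N}\tilde g_l\hat A\tilde\nu_l+\hat A\zeta,\qquad
\zeta=\frac1N\sum_{l\le N}(\tilde g_l\tilde U_l+\tilde\epsilon_l\tilde X_l).\]
The middle term is $O_p(m^\alpha h^{2\gamma})=O_p(m^{-a/2})$. Put $S_m=S+m^{-\alpha}I$. Then $\hat AS_m=\hat A\hat S+\hat A(S-\hat S)+m^{-\alpha}\hat A$ has norm $O_p(1)$, and
\[E\|S_m^{-1}\zeta\|^2\le\frac CN\Big\{\sum_j\frac{\lambda_j}{(\lambda_j+m^{-\alpha})^2}+m^{2\alpha}h^{2\gamma}\Big\}\le\frac{Cm^{\alpha+1}}N .\]
Hence $\|\bar b-b\|^2=O_p(m^{1-a})=O_p(m^{-\alpha})$, because $a>\alpha+1$.

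\textit{Step 4: the correction.} Let $V=N^{-1}\sum_{l>N}\tilde\nu_l\otimes\tilde\nu_l$. Since $\hat Q\bar b=0$,
\[B=-\hat Qb+\hat A(\hat S-S-V)(\bar b-b)+\frac1N\sum_{l>N}\tilde g_l\hat A\tilde\nu_l .\]
The middle term is $O_p(m^\alpha m^{-(a+\alpha)/2}m^{-\alpha/2})$, so all three terms are $O_p(m^{-a/2})$. For a unit vector $v$, put $x=\hat Av$. Then
\begin{align*}
N\langle\Gamma v,v\rangle&\le\max_{l>N}E\big[\langle x,\tilde X_l\rangle^2(\tilde g_l+\tilde\epsilon_l-\langle\bar b-b,\tilde X_l\rangle)^2\,\big|\,\mathcal F\big]\\
&\le C\big\{\|\hat AS\hat A\|+\|\hat A\|^2(h^{2\gamma}+\|\bar b-b\|^2)\big\}=O_p(m^\alpha).
\end{align*}
Step 1 now gives $\|\Gamma\|=O_p(m^{-a-q})$. The range of $\Gamma$ lies in that of $\hat A$, which bounds its rank.

\bigskip
The next lemma supplies the lower bounds. We write $\sigma\cdot\sigma'$ for the inner product of two sign vectors.

\begin{lemma}\label{lem2}
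There is a law $P_0$ with $b=0$, $g=0$ and $\nu=0$, belonging to every $\cP^*(\theta)$, with the following property. Let $\theta\in\Theta$, $q\in[-\alpha,1]$, $p\in[0,\alpha]$, $m=m_q(\theta)+1$ and $0<\kappa\le\kappa_0(\alpha,\beta)$. For large $n$ and each $\sigma\in\{-1,1\}^m$, there is a mixture $Q_\sigma$ of product laws $P^n$, where every $P$ lies in $\cP(\theta)$ and has the same slope $b_\sigma$, such that
\begin{equation}\label{sep}
\|b_\sigma\|^2\ge\kappa^4m^{-a},\qquad\|b_\sigma-b_{\sigma'}\|^2\ge4\kappa^4m^{-a-1}\#\{j:\sigma_j\ne\sigma'_j\},
\end{equation}
\begin{equation}\label{chi}
\int\frac{dQ_\sigma}{dP_0^n}\frac{dQ_{\sigma'}}{dP_0^n}\,dP_0^n\le\exp\big[4\kappa^4\{m^{q+p-2}(\sigma\cdot\sigma')^2+m^{q-p}\}\big].
\end{equation}
Each $b_\sigma$ also satisfies (B) in the eigenbasis belonging to $P_0$. If $p=\alpha$, the laws $P$ lie in $\cP^*(\theta)$.
\end{lemma}
\textit{Proof.} \textit{Step 1: the law $P_0$.} Let $r_k=\varphi^{-1}(2^{-k})$, and let $\{f_\omega\}$ be an orthonormal system indexed by finite binary words. For independent fair bits $\omega_1,\omega_2,\ldots$, let $\mu$ be the law of
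\[T=\sum_{k\ge1}\{(r_k^2-r_{k+1}^2)/2\}^{1/2}f_{\omega_1\cdots\omega_k}.\]
The support is compact, and two points whose bits first differ at position $k$ are at distance $r_k$. The open balls of radius $h$ are therefore the $J$ cylinders defined by the first $\lfloor\log_2(1/\varphi(h))\rfloor$ bits. They have mass $1/J\in[\varphi(h),2\varphi(h))$ and are at mutual distances at least $h$.

Let $\{e_j\}$ be the cosine basis of $H$. Under $P_0$, take $T\sim\mu$ and $X=\sum_jj^{-\alpha/2}\xi_je_j$, where $Y,\xi_1,\xi_2,\ldots$ are independent fair signs, independent of $T$. Then $S=\Lambda:=\sum_jj^{-\alpha}e_j\otimes e_j$.

Index the coordinates of $\sigma$ by $m<j\le2m$, and put
\[v_\sigma=m^{-1/2}\sum_j\sigma_jj^{\alpha/2}e_j,\qquad z_\sigma=m^{-1/2}\sum_j\sigma_jj^{-\alpha/2}e_j,\qquad\xi_\sigma=\langle v_\sigma,X\rangle .\]
Define $u,w>0$ and $b_\sigma$ by
\[uw=\kappa^2m^{-(a+\alpha)/2},\qquad u/w=m^{p/2},\qquad b_\sigma=uw\,v_\sigma .\]
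This gives (\ref{sep}) and $|\langle b_\sigma,e_j\rangle|\le C\kappa^2m^{-\beta}$. Since $a>2$, we also have $w\le u$ and $u^2m\le\kappa^2$. Put $h=h_m$. By the definition of $m_q$, either $n^2\varphi(h)<m^{a+\alpha+q}$ or $n<m^{a+\alpha+q}$.

\textit{Step 2: the alternatives when $n^2\varphi(h)<m^{a+\alpha+q}$.} Group the $J$ cylinders into pairs. Let $W(t)$ take opposite values $\pm1$ on the two members of each pair, with independent fair choices for different pairs. Let $P_{\sigma,W}$ have density $1+W(T)F_\sigma$ with respect to $P_0$, where
\[F_\sigma=u\xi_\sigma-wY(1-u^2\xi_\sigma^2).\]
This function is centered under $P_0$, and $|F_\sigma|\le2\kappa$ because $|\xi_\sigma|\le\sqrt m$. Under $P_{\sigma,W}$ we have $T\sim\mu$, the relative density of $X$ given $T$ is $1+uW\xi_\sigma$, and
\[E(Y|X,T)=\frac{-wW(1-u^2\xi_\sigma^2)}{1+uW\xi_\sigma}=uw\,\xi_\sigma-wW .\]
Since third moments of the $\xi_j$ vanish under $P_0$, it follows that
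\[b=b_\sigma,\qquad g=-wW,\qquad\nu=uWz_\sigma,\qquad E(U\otimes U|T)=S=\Lambda-u^2z_\sigma\otimes z_\sigma .\]
Assumptions (A) and (C) are immediate.

The increments of $g$ and $\nu$ vanish at distances below $h$. Otherwise they are at most $2w$ and $2um^{-\alpha/2}\le2w$ respectively. The product in (D) is thus at most $8uwm^{-\alpha/2}=8\kappa^2h^{2\gamma}$, which proves (D). If $p=\alpha$, then $w=\kappa h^\gamma$, which gives the condition defining $\cP^*(\theta)$.

For (B), note that $S-\Lambda$ acts only on the span of $e_{m+1},\ldots,e_{2m}$ and has norm at most $\kappa^2m^{-\alpha-1}$. For small $\kappa$ this is less than a quarter of each gap between $m^{-\alpha},\ldots,(2m+1)^{-\alpha}$. By Weyl's inequality every gap of $S$ is at least half the corresponding gap of $\Lambda$, and $\lambda_j\le j^{-\alpha}$. For $m<j\le2m$ we have $\|(S-j^{-\alpha}I)e_j\|\le\kappa^2m^{-\alpha-3/2}$, while $|\lambda_k-j^{-\alpha}|\ge cm^{-\alpha-1}$ for $k\ne j$. Expanding $e_j$ in the $\phi_k$ gives $\|\phi_j-e_j\|\le C\kappa^2m^{-1/2}$ for a suitable sign of $\phi_j$. Hence $|\langle b_\sigma,\phi_j\rangle|\le C\kappa^2m^{-\beta}\le Lj^{-\beta}$. The other coefficients vanish, so (B) holds.

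Let $Q_\sigma$ be the average of $P_{\sigma,W}^n$ over $W$. Put $x=\int F_\sigma F_{\sigma'}\,dP_0$, so that $|x|\le u^2|\sigma\cdot\sigma'|/m+w^2$. For an independent copy $W'$ of $W$, the integral $\int WW'd\mu$ is an average of $J/2$ independent fair signs. The left side of (\ref{chi}) therefore equals
\[E\Big(1+x\int WW'd\mu\Big)^n\le e^{n^2x^2/J}\le\exp\big[4n^2\varphi(h)\{u^4(\sigma\cdot\sigma')^2/m^2+w^4\}\big].\]
Now (\ref{chi}) follows from $n^2\varphi(h)u^2w^2\le\kappa^4m^q$.

\textit{Step 3: the alternatives when $n<m^{a+\alpha+q}$.} Let $Q_\sigma=P_\sigma^n$, where $P_\sigma$ has density $1+uwY\xi_\sigma$ with respect to $P_0$. Then $b=b_\sigma$, $g=0$, $\nu=0$ and $S=\Lambda$. The left side of (\ref{chi}) is
\[(1+u^2w^2\,\sigma\cdot\sigma'/m)^n\le\exp(\kappa^4m^{q-1}|\sigma\cdot\sigma'|),\]
and (\ref{chi}) follows from the inequality between arithmetic and geometric means.

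\bigskip
\noindent\textit{Proof of Proposition \ref{prop}.}
Apply Lemma \ref{lem2} with $q=p=0$ and fix one $\sigma$. By (\ref{chi}), $\chi^2(Q_\sigma,P_0^n)\le e^{8\kappa^4}-1$, so the total variation distance is at most $1/5$ for small $\kappa$. Now replace each $Y_i$ by $Y_i-\langle b_\sigma,X_i\rangle$, which preserves this distance. It turns $P_0$ into a member of $\cP_{\rm lin}(\beta)$ with slope $-b_\sigma$, and each component of $Q_\sigma$ into a member of $\cP_{\rm np}(\gamma)$. Under one of these laws, any estimator has error at least $\|b_\sigma\|/2$ with probability at least $(1-1/5)/2$. The first claim follows from (\ref{sep}). For the second, use $q=-\alpha$ and $p=\alpha$.

\bigskip
\noindent\textit{Proof of Theorem \ref{main}.}
We begin with necessity. Since $\cP_{\rm lin}(\beta)\subset\cP(\theta)$ and $\cP_{\rm np}(\gamma')\subset\cP(\theta')$, Proposition \ref{prop} at $(\beta,\gamma')$ gives the second condition in (\ref{cond}).

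For the first, apply Lemma \ref{lem2} with $q=1$ and $p=0$. By (\ref{chi}) and Jensen's inequality, the Kullback--Leibler divergence of $Q_\sigma$ from $P_0^n$ is at most $8\kappa^4m$. The Varshamov--Gilbert bound \cite{tsybakov09} provides at least $2^{m/8}$ sign vectors at mutual Hamming distances at least $m/8$. By Fano's inequality, every rule for identifying $\sigma$ among them has average error probability at least
\[1-\frac{8\kappa^4m+\log2}{(m/8)\log2}\ge\frac34\]
for small $\kappa$ and large $n$. Applying this to the $b_\sigma$ nearest to $\hat b$ and using (\ref{sep}), we obtain
\begin{equation}\label{fano}
\inf_{\hat b}\sup_{P\in\cP(\theta)}P\big(\|\hat b-b\|^2\ge cR_1(\theta)\big)\ge3/4 .
\end{equation}

For sufficiency, assume (\ref{cond}) and let $P\in\cP(\theta_k)$. Lemma \ref{lem1} with $q=1$ and the bound ${\rm tr}\,\Gamma\le m\|\Gamma\|$ give
\[\|b-\Pi b\|^2\le\|b-\hat b_{\theta_k,1}\|^2=O_p(R_1(\theta_k))=O_p(\psi_n(\theta_k)).\]
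Let $l\ge k$. Then $P\in\cP(\underline\theta_l)$, so Lemma \ref{lem1} applies to $\hat b_{\underline\theta_l,0}$. The projection $\Pi$ is independent of the second quarter of the sample, and ${\rm tr}(\Pi\Gamma)\le|\cK|\,\|\Gamma\|$. Hence
\[\|\check b_l-\Pi b\|^2=O_p(R_0(\underline\theta_l)).\]
Now $\underline\theta_l=(\beta_i,\gamma_j)$ for some $i,j\le l$, so $R_0(\underline\theta_l)=O(\psi_n(\theta_l))$ by (\ref{cond}). The ordering of $\cK$ may change with $n$, but only finitely many estimators are involved, so these bounds are uniform.

We can therefore choose $M_0$ such that, for large $n$ and with probability at least $1-\delta$, $\|\check b_l-b\|^2\le M_0\psi_n(\theta_l)$ for all $l\ge k$. On this event $\hat k\le k$, and
\[\|\hat b-b\|\le\|\check b_{\hat k}-\check b_k\|+\|\check b_k-b\|\le3\{M_0\psi_n(\theta_k)\}^{1/2}.\]

\bigskip
\noindent\textit{Proof of Theorem \ref{conf}.}
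Put $R=R_{1/2}(\theta_0)$. By monotonicity, $R_0(\beta,\gamma')=O(R)$ for $\theta,\theta'\in\cK$, so $\psi_n$ satisfies (\ref{cond}). Let $\hat b$ be the estimator (\ref{est}) at level $\delta/2$. Compute $\hat b_{\theta_0,1/2}$ on the third and on the fourth quarter of the sample. As in Lemma \ref{lem1}, write the results as $\hat b'=b+B'+Z'$ and $\hat b''=b+B''+Z''$, where $Z'$ and $Z''$ are conditionally independent and centered. Put $D=b-\hat b$ and $G=\langle\hat b'-\hat b,\hat b''-\hat b\rangle$. Then
\[G-\|D\|^2=\langle D,B'+B''+Z'+Z''\rangle+\langle B'+Z',B''+Z''\rangle .\]
Condition on $\hat b$ and on the two $\sigma$-fields of Lemma \ref{lem1}. The term $\langle Z',Z''\rangle$ is centered, with variance
\[{\rm tr}(\Gamma'\Gamma'')\le m_{1/2}(\theta_0)\|\Gamma'\|\,\|\Gamma''\|=O_p(R^2).\]
The other terms are $\|D\|\,O_p(R^{1/2})+O_p(R)$. So there is $M_1$ such that, over $\cP(\theta_0)$ and for large $n$,
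\[\big|G-\|D\|^2\big|\le\|D\|^2/2+M_1R\]
with probability at least $1-\delta/2$. Take $\hat r^2=2(G+M_1R)_+$. On the last event, $\|D\|^2\le\hat r^2\le3\|D\|^2+4M_1R$. This proves both honesty and the bound on the radius.

For the converse, (\ref{fano}) and honesty show that $\hat r^2\ge cR_1(\theta)$ with probability at least $3/4-\delta-o(1)$ under some law in $\cP(\theta)$. Next apply Lemma \ref{lem2} at $\theta_0$ with $q=p=1/2$, and let $Q$ be the average of all the $Q_\sigma$. For independent uniform $\sigma,\sigma'$, the variable $\sigma\cdot\sigma'/\sqrt m$ is sub-Gaussian with variance factor one. Hence (\ref{chi}) gives
\[1+\chi^2(Q,P_0^n)\le e^{4\kappa^4}(1-8\kappa^4)^{-1/2}.\]
Choose $\kappa$ so that the total variation distance is at most $1/8$. Under $Q$, the ball contains a point of squared norm at least $cR$ with probability at least $1-\delta-o(1)$. Under $P_0^n$, it therefore contains both such a point and zero with probability at least $7/8-2\delta-o(1)>1/3$. Since $P_0\in\cP(\theta)$, the two bounds together prove the claim.

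\bigskip
\noindent\textit{Proof of Theorem \ref{cont}.}
Necessity follows from Theorem \ref{main} applied to $\{\theta,\theta'\}$. For sufficiency, let $j$ be large and put $\Theta_j=[1+\alpha/2+1/j,\,j]\times[1/j,1]$. Let $\pi$ round both coordinates down to a finite grid in $\Theta_j$, fine enough that $|\rho_q\circ\pi-\rho_q|\le1/j$ on $\Theta_j$ for $q=0,1$. On the finite set $\pi(\cK\cap\Theta_j)$ define
\[s_j(\vartheta)=\sup\{s(\theta):\theta\in\cK\cap\Theta_j,\ \pi\theta=\vartheta\}-1/j .\]
Then $s_j$ satisfies (\ref{cond2}). Apply Theorem \ref{main} with $\delta=1/j$ and $\psi_n=\ell_n^{-s_j}$, and recall that $\cP(\theta)\subset\cP(\pi\theta)$. We get an estimator $\hat b^{(j)}$ and an integer $n_j$ such that, for $n\ge n_j$ and $\theta\in\cK\cap\Theta_j$,
\[\sup_{P\in\cP(\theta)}P\big(\|\hat b^{(j)}-b\|^2>\ell_n^{-s(\theta)+2/j}\big)\le2/j .\]
Take the $n_j$ strictly increasing, and use $\hat b^{(j)}$ for $n_j\le n<n_{j+1}$.

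\bigskip
\noindent\textit{Proof of Corollary \ref{cor1}.}
Here $R_{-\alpha}\asymp R_0\asymp R_1$. By the last part of Proposition \ref{prop}, used also with $\theta=\theta'$, Theorem \ref{cont} holds for $\cP^*$ as well.

The function $\rho$ is strictly increasing in each coordinate. If $\theta\le\theta'$, both $(\beta,\gamma')$ and $(\beta',\gamma)$ dominate $\theta$, so $s=\rho$ satisfies (\ref{cond2}) for this pair. If $\beta<\beta'$ and $\gamma>\gamma'$, then $\rho(\beta,\gamma')$ is below both $\rho(\theta)$ and $\rho(\theta')$, so (\ref{cond2}) fails. The closure of a totally ordered set is totally ordered and meets each line of slope $-1$ at most once. It is null by Fubini's theorem, which proves (i).

For (ii), put $k(\beta)=a/(a+2\alpha)<1$. Condition (\ref{cond2}) reads $c\min\{\gamma k(\beta),\gamma'k(\beta')\}\le\gamma'k(\beta)$. It holds if $c\le k(\beta_0)$. Taking $\theta=(\beta_0,1)$, $\gamma'$ small and $\beta'\to\infty$ shows that this bound is necessary.

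\bigskip
\noindent\textit{Proof of Corollary \ref{cor2}.}
Part (i) follows from continuity and $\rho_0>\rho_1$. For the other parts put $x=d/(4\gamma')$.

If $x\ge1$, then $\rho_1(\beta',\gamma')\to2/(1+x)$ as $\beta'\to\infty$, whereas
\[\rho_{-\alpha}(\beta,\gamma')\le\frac{2a}{a+(a+2\alpha)x}<\frac2{1+x}.\]
Choosing first $x$ and then $\beta'$ large proves (ii).

If $\theta'\in\Theta_{\rm or}$, then $x<1$, so $\rho_0(\beta,\gamma')\ge a/(a+3\alpha/2)$. For $\alpha\le2$ this is at least $a/(a+\alpha+1)\ge\rho_1(\theta)$, and (\ref{cond2}) holds. For $\alpha>2$, fix $\theta\in\Theta_{\rm or}$. As $x\uparrow1$, $\rho_0(\beta,\gamma')$ tends to $a/(a+3\alpha/2)<\rho_1(\theta)$. Fix $x<1$ close enough to one, and then take $\beta'>\beta$ so large that $\theta'\in\Theta_{\rm or}$. Then $\rho_0(\beta,\gamma')<\rho_1(\theta)<\rho_1(\theta')$, and (\ref{cond2}) fails.

\bigskip
\noindent\textit{Proof of Theorem \ref{gauss}.}
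Sufficiency passes to subclasses. For necessity we give a Gaussian version of Lemma \ref{lem2}. Keep $m,h,u,w,z_\sigma,\xi_\sigma$ and $b_\sigma$ as defined there, with $\kappa=(\log n)^{-2}$. Under $P_0$, let $T\sim\mu$, $X\sim N(0,\Lambda)$ and $Y\sim N(0,1)$ be independent. We construct $Q_\sigma$ with
\begin{equation}\label{kl}
{\rm KL}(Q_\sigma,P_0^n)\le C\kappa^4m^{q+p}.
\end{equation}
If $n<m^{a+\alpha+q}$, it suffices to add $\langle b_\sigma,X\rangle$ to $Y$, since the divergence is then $nu^2w^2/2$.

Otherwise $n^2h^d<m^{a+\alpha+q}$. Let $t_1,\ldots,t_J$ be a maximal $h$-separated subset of the support, so that $J\le Ch^{-d}\le n^C$. Put $\chi_k(t)=(2-\|t-t_k\|/h)_+$. At every support point $\sum_k\chi_k^2\ge1$, and the two bounds on $\mu$ show that at most $C$ terms are nonzero. For independent standard normal $\zeta_k$, let
\[W_0=\frac{\sum_k\zeta_k\chi_k}{(\sum_k\chi_k^2)^{1/2}},\qquad W=W_0-\int W_0\,d\mu .\]
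On the event $\mathcal E=\{\max_k|\zeta_k|\le\log n\}$, whose probability tends to one,
\[|W(t)-W(t')|\le C(\log n)\min\{1,\|t-t'\|/h\}.\]
Given $W$, take
\[X=uW(T)z_\sigma+U,\qquad Y=\langle b_\sigma,X\rangle-wW(T)+\epsilon,\]
with independent $T\sim\mu$, $U\sim N(0,\Lambda-u^2z_\sigma\otimes z_\sigma)$ and $\epsilon\sim N(0,1-w^2+u^2w^2)$. We have $\kappa\log n\to0$ and $\min(1,y)\le y^\gamma$ for $y\ge0$. The checks in Lemma \ref{lem2} therefore show that on $\mathcal E$ this law lies in $\cP(\theta)$, and in $\cP^*(\theta)$ if $p=\alpha$. Let $Q_\sigma$ be the average of its $n$-fold product over $W$.

Condition on $T_1,\ldots,T_n$. The part of $(j^{\alpha/2}\langle X_i,e_j\rangle)_j$ orthogonal to $\sigma$ has the same law as under $P_0$ and is independent of the rest. The vectors $(\xi_{\sigma,i},Y_i)$, $i\le n$, are jointly centered Gaussian, with covariance
\[I+(\Sigma-I)\otimes yy^\top,\qquad y=\big(u,\,-w(1-u^2)\big)^\top,\]
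where $\Sigma$ is the covariance matrix of the $W(T_i)$ and $\otimes$ is here the Kronecker product. This covariance is at least $(1-\|y\|^2)I\ge I/2$. Since $x-\log(1+x)\le x^2$ for $x\ge-1/2$, the conditional divergence is at most $\|y\|^4\sum_{i,j}(\Sigma-I)_{ij}^2$.

The covariance function of $W_0$ equals one on the diagonal, is bounded by one, and vanishes at distances of $4h$ or more. Centering changes it by $O(h^d)$. Hence $E\sum_{i,j}(\Sigma-I)_{ij}^2\le Cn^2h^d$. Together with $\|y\|^4\le4u^4$, this proves (\ref{kl}).

Conditioning the prior on $\mathcal E$ changes each $Q_\sigma$ by $o(1)$ in total variation. We now repeat the proof of (\ref{fano}) with $(q,p)=(1,0)$. We also repeat the proof of Proposition \ref{prop}, using Pinsker's inequality, with $(q,p)=(0,0)$ and $(-\alpha,\alpha)$. This gives the same lower bounds with $R_q$ replaced by $R_q/(\log n)^8$, which does not affect the exponents.

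\end{document}
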